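# A Short Proof That Muon Converges under Random Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper (Anonymous, 2026) shows that Muon under random reshuffling (RR) reaches expected gradient norm $\epsilon$ within $\mathcal O(\epsilon^{-3})$ gradient queries, provided that every component loss is smooth and bounded below. We give a shorter proof of that theorem, with the same assumptions, parameters and output rules, and with the constant 112 in place of 200. The idea is to subtract the cumulative sampling noise from the momentum buffer. The error of the corrected buffer obeys one recursion, valid both inside and across epochs, in which the noise has coefficient $(1-\beta)^2$ rather than $1-\beta$. A single linear inequality then gives stability and stationarity together. The proof is self-contained and needs no weighted sampling identity, endpoint estimate or joint potential.

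## 1 Introduction

Muon moves a weight matrix along the polar factor of its momentum buffer (Jordan et al., 2024). Under RR, each of $K$ epochs visits the $N$ components of the objective in a fresh random order. The sampled gradients are then biased given the past, and the polar map prevents their errors from cancelling in the iterates. Anonymous (2026), which we call the *source paper*, nevertheless proves a stationarity bound with leading order $r^{1/6}K^{-1/3}N^{-1/6}$, where $r$ is the smaller matrix dimension.

That proof proceeds epoch by epoch, and it is considerably longer than the step-by-step analysis available under independent sampling (Cutkosky & Mehta, 2020). This suggests a question.

*Can the full reshuffling guarantee be obtained from a single one-step recursion?*

We show that it can. The source paper identifies two obstacles, and each has a short resolution.

**First obstacle: momentum weights the noise unequally.** The sampling errors of an epoch, evaluated at its starting point, add up to zero, but their exponentially weighted sum does not. The source paper computes the second moment of this weighted sum, shows that it is especially small at the end of an epoch, and carries the gain through an epochwise contraction. We use only the *unweighted* running sum of the errors. Completed epochs drop out of this sum exactly, and subtracting it from the buffer exposes the gain at every step.

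**Second obstacle: the noise level depends on the trajectory.** The component gradients are bounded only in terms of the current objective gap. The source paper controls this gap through a potential that also contains the buffer error, and derives stationarity by a separate summation. We sum the descent inequality once. The resulting inequality, $U\le H+U/10$, bounds a quantity $U$ that dominates both the gap and the accumulated gradient norms in terms of the initial gap $H$.

**Contributions.** The theorem belongs to the source paper. Our contribution is its proof.

- **One recursion for the buffer error.** Eq. (7) replaces the analysis of the momentum weights and the separate treatment of inner steps and epoch endpoints (Section 4.2, Steps 1–2).
- **One inequality for stability and stationarity.** Eq. (9) replaces the joint potential and the second summation (Steps 3–4).
- **Extensions from the same argument.** A few more lines recover the source paper's larger stepsizes and give a rank-free bound for arbitrary permutations (Section 4.3).

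## 2 Related Work

**Muon under shuffling.** The source paper contains the only earlier proof of Theorem 1 that we know. Table 1 compares it with ours. We retain three of its choices: tracking the buffer before orthogonalization, freezing gradients at epoch starts, and taking a maximum of expectations over time.

Table 1: **Ingredients of the two proofs.** Numbers in the middle column refer to the source paper. Both proofs also use the standard descent and self-bounding inequalities, which are proved below.

| Task | Source paper | This proof |
|---|---|---|
| Sampling noise | Weighted second-moment identity, then prefix and endpoint coefficient estimates (Lemma 5, Corollary 1) | Cross terms of an unweighted sum are nonpositive |
| Buffer error | Four-term decomposition, a within-epoch bound and an across-epoch contraction (Lemmas 7–8) | One recursion for all steps |
| Stability | Joint potential, nonlinear recurrence and quadratic inequality (Lemmas 9–10) | $U\le H+U/10$ |
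| Stationarity | A separate summation (Proposition 3, Corollary 2) | Divide $U$ by $\eta KN$ |

Huang et al. (2026) give a deterministic $\mathcal O(\epsilon^{-3})$ analysis of Muon for every sequence of permutations. Their result does not imply Theorem 1, for two reasons.

- They evaluate past components at the current iterate and bound the error for the worst order. Their noise term therefore scales as $(1-\beta)N$, whereas Theorem 1 needs $(1-\beta)\sqrt N$.
- They assume $N^{-1}\sum_j\|\nabla f_j\|_F^2\le D_1\|\nabla f\|_F^2+D_0$, which can fail here. For example, with $q(x)=\sqrt{1+x^2}$, the two nonnegative functions $q\,(1\pm\sin\sqrt q)$ have Lipschitz but unbounded derivatives, while their average has a bounded derivative.

Cancellation over an epoch inside a momentum buffer is also used by Li et al. (2026) and Kim et al. (2026), who study classification rather than general nonconvex stationarity.

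**Partial sums and auxiliary sequences.** Our correction is summation by parts written as a recursion, and this device is not new. Safran & Shamir (2020) apply summation by parts to shuffled stochastic gradient descent (SGD), and Lu et al. (2022) analyze example orders through sums of consecutive gradient errors. Shifting the *iterate* by accumulated errors is familiar from error feedback (Stich & Karimireddy, 2020) and shuffled SGD (Koloskova et al., 2024). Muon's iterate is nonlinear in the gradients, so we apply the shift to the *buffer*, which is linear in them.

**Standard ingredients.** The descent inequality in Step 3 is that of Cutkosky & Mehta (2020), in the general-norm form used by Pethick et al. (2025). Step 1 combines weak forms of Lemma 1 and Proposition 2 of Mishchenko et al. (2020). Under unbiased sampling, Shulgin et al. (2026) also close a momentum error bound through the objective gap.

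## 3 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$ and $r=\min\{m,p\}$. On $\mathbb R^{m\times p}$ we use the inner product $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and the operator, Frobenius and nuclear norms. They satisfy
$$|\langle A,B\rangle|\le\|A\|_*\|B\|_{\rm op},\qquad \|A\|_F\le\|A\|_*\le\sqrt r\,\|A\|_F .$$
If $A=P\Sigma Q^\top$ is a compact singular value decomposition, then $\operatorname{Polar}(A)=PQ^\top$, and $\operatorname{Polar}(0)=0$. It follows that $\|\operatorname{Polar}(A)\|_{\rm op}\le1$, that $\langle A,\operatorname{Polar}(A)\rangle=\|A\|_*$, and that $\operatorname{Polar}(cA)=\operatorname{Polar}(A)$ for $c>0$.

### 3.1 Problem setting

The objective is $f=\frac1N\sum_{j=1}^Nf_j$, where $N\ge2$ and each $f_j:\mathbb R^{m\times p}\to\mathbb R$ is differentiable and possibly nonconvex. We measure the stationarity of a random output $W$ by $\mathbb E\|\nabla f(W)\|_*$.

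### 3.2 Muon under random reshuffling

We number the $T=KN$ updates consecutively. For $t=(k-1)N+i$, our $W_t$ is the source paper's $W_i^k$.

> **Algorithm 1** (Muon under RR). The inputs are a deterministic $W_0$, a momentum $\beta\in[0,1)$ and a stepsize $\eta\ge0$.
>
> Set $M_0=0$ and draw independent uniform permutations $\pi^1,\dots,\pi^K$ of $[N]$.
>
> For $t=1,\dots,T$, write $t=(k-1)N+i$ with $i\in[N]$, put $j_t=\pi_i^k$, and set
> $$M_t=\beta M_{t-1}+\nabla f_{j_t}(W_{t-1}),\qquad W_t=W_{t-1}-\eta\operatorname{Polar}(M_t).$$

## 4 Main Theoretical Results

The two assumptions are those of the source paper.

**Assumption 1** (Smoothness). *There is $L>0$ such that $\|\nabla f_j(X)-\nabla f_j(Y)\|_*\le L\|X-Y\|_{\rm op}$ for all $j$, $X$ and $Y$.*

**Discussion of Assumption 1.** The triangle inequality gives the same bound for $f$. For $h\in\{f,f_1,\dots,f_N\}$, integrating $\langle\nabla h(X+s\Delta)-\nabla h(X),\Delta\rangle\le Ls\|\Delta\|_{\rm op}^2$ over $s\in[0,1]$ gives
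$$h(X+\Delta)\le h(X)+\langle\nabla h(X),\Delta\rangle+\tfrac L2\|\Delta\|_{\rm op}^2. \tag{1}$$

**Assumption 2** (Lower bounds). *There are real numbers $f_j^*$ with $f_j\ge f_j^*$ everywhere.*

**Discussion of Assumption 2.** Define the gap $F=f-\frac1N\sum_jf_j^*\ge0$. With $\Delta=-L^{-1}\|\nabla h(X)\|_*\operatorname{Polar}(\nabla h(X))$, Eq. (1) gives $h(X+\Delta)\le h(X)-\|\nabla h(X)\|_*^2/(2L)$. Comparing $h(X+\Delta)$ with its lower bound, first for $h=f$ and then for each $h=f_j$, yields
$$\|\nabla f(X)\|_*^2\le2LF(X),\qquad \sum_{j=1}^N\|\nabla f_j(X)\|_*^2\le2NLF(X). \tag{2}$$

### 4.1 The convergence theorem

**Theorem 1** (Anonymous, 2026, Theorem 1, stated there with constant 200). *Let Assumptions 1–2 hold, let $K\ge1$, and put $H=F(W_0)$ and $\tau=1/100$. Run Algorithm 1 with*
$$\lambda=\min\Big\{1,\Big(\frac N{rK}\Big)^{1/3}\Big\},\qquad \beta=1-\frac\lambda N,\qquad \eta=\frac\tau N\sqrt{\frac HL}\,\min\Big\{\lambda,\sqrt{\frac\lambda K}\Big\}. \tag{3}$$
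*Then each of the averages*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(W_{t-1})\|_*\qquad\text{and}\qquad\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(W_{(k-1)N})\|_*$$
*is at most*
$$112\sqrt{\frac{LH}{K\lambda}}\le112\sqrt{LH}\left(K^{-1/2}+r^{1/6}K^{-1/3}N^{-1/6}\right).$$
*This also bounds $\mathbb E\|\nabla f(W_{\rm out})\|_*$ when $W_{\rm out}$ is a pre-update iterate, or an epoch start, whose index is uniform and independent of the run.*

**Discussion of Theorem 1.** Solving for $T$ gives the source paper's query budget $\mathcal O\big(N+NLH\epsilon^{-2}+\sqrt{rN}(LH)^{3/2}\epsilon^{-3}\big)$. The smaller constant is incidental, as the source paper's appendix already yields 120.

### 4.2 Proof of Theorem 1

**Roadmap.** Step 1 bounds the cumulative noise, and Step 2 subtracts it from the buffer. Step 3 sums the descent inequality, and Step 4 inserts the parameters.

Let $V_t=W_{(k-1)N}$ be the start of the epoch $k$ that contains step $t$, and write
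$$\delta=1-\beta=\lambda/N,\qquad S_t=\delta M_t,\qquad g_t=\nabla f(W_{t-1}).$$
Every update has operator norm at most $\eta$. Hence, for $h\in\{f,f_1,\dots,f_N\}$,
$$\|\nabla h(W_t)-\nabla h(W_s)\|_*\le L\eta\,|t-s|. \tag{4}$$
The quantity to be bounded is
$$U=\max_{0\le n\le T}\Big\{\mathbb EF(W_n)+\eta\sum_{t=1}^n\mathbb E\|g_t\|_*\Big\}. \tag{5}$$
It is finite because the run has finitely many outcomes. Also $\mathbb EF(W_n)\le U$ for every $n$, and in particular $H\le U$.

**Step 1, bound the cumulative noise.** Define
$$\xi_t=\nabla f_{j_t}(V_t)-\nabla f(V_t),\qquad B_t=\xi_1+\dots+\xi_t,\qquad B_0=0.$$
Fix $t=(k-1)N+i$ with $i\in[N]$, and put $a_j=\nabla f_j(V_t)-\nabla f(V_t)$, so that $\sum_ja_j=0$. The same identity in earlier epochs shows that they contribute nothing to $B_t$. Thus $B_t=\sum_{s=1}^ia_{\pi_s^k}$.

Let $\mathbb E_k$ denote expectation given $\pi^1,\dots,\pi^{k-1}$. This conditioning fixes the $a_j$ and leaves $\pi^k$ uniform. For $s\ne s'$,
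$$\mathbb E_k\langle a_{\pi_s^k},a_{\pi_{s'}^k}\rangle=\frac{\|\sum_ja_j\|_F^2-\sum_j\|a_j\|_F^2}{N(N-1)}\le0 .$$
Dropping these cross terms, bounding a variance by a second moment, and applying Eq. (2), we get
$$\mathbb E_k\|B_t\|_F^2\le\frac iN\sum_j\|a_j\|_F^2\le\sum_j\|\nabla f_j(V_t)\|_F^2\le2NLF(V_t).$$
Since $(\mathbb E\|B_t\|_*)^2\le r\,\mathbb E\|B_t\|_F^2$, it follows that
$$\mathbb E\|B_t\|_*\le b:=\sqrt{2rNLU}\qquad(0\le t\le T). \tag{6}$$

**Step 2, subtract the cumulative noise from the buffer.** Write the sampled gradient as $\nabla f_{j_t}(W_{t-1})=g_t+\xi_t+d_t$, where
$$d_t=\big[\nabla f_{j_t}(W_{t-1})-\nabla f_{j_t}(V_t)\big]-\big[\nabla f(W_{t-1})-\nabla f(V_t)\big].$$
Set $g_0=g_1$ and define the corrected buffer error
$$Z_t=S_t-g_t-\delta B_t,\qquad\text{so that } Z_0=-g_1 .$$
Substitute $S_t=\beta S_{t-1}+\delta(g_t+\xi_t+d_t)$ and $B_t=B_{t-1}+\xi_t$. The new noise $\xi_t$ cancels, leaving $Z_t=\beta(S_{t-1}-g_t)+\delta d_t-\delta B_{t-1}$. Equivalently,
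$$\boxed{Z_t=\beta Z_{t-1}+\beta(g_{t-1}-g_t)+\delta d_t-\delta^2B_{t-1}.} \tag{7}$$
By Eq. (4), $\|g_{t-1}-g_t\|_*\le L\eta$ and $\delta\|d_t\|_*\le2\delta NL\eta\le2L\eta$. Therefore
$$\mathbb E\|Z_t\|_*\le\beta\,\mathbb E\|Z_{t-1}\|_*+3L\eta+\delta^2b .$$
Iterate this inequality using $\sum_{s\ge0}\beta^s=1/\delta$. Since $\|g_1\|_*\le\sqrt{2LH}$ by Eq. (2), and $S_t-g_t=Z_t+\delta B_t$, we obtain
$$\mathbb E\|S_t-g_t\|_*\le\beta^t\sqrt{2LH}+\frac{3L\eta}\delta+2\delta b . \tag{8}$$

**Step 3, sum the descent inequality.** The direction $O_t=\operatorname{Polar}(M_t)=\operatorname{Polar}(S_t)$ satisfies
$$\langle g_t,O_t\rangle\ge\|S_t\|_*-\|S_t-g_t\|_*\ge\|g_t\|_*-2\|S_t-g_t\|_* .$$
So Eq. (1) gives
$$F(W_t)+\eta\|g_t\|_*\le F(W_{t-1})+2\eta\|S_t-g_t\|_*+\tfrac12L\eta^2 .$$
Sum over $t\le n$, take expectations, insert Eq. (8), and maximize over $n\le T$. Using $\frac12\le\frac1\delta$, we find
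$$U\le H+\frac{2\eta}\delta\sqrt{2LH}+\frac{7L\eta^2T}\delta+4\eta T\delta\sqrt{2rNLU}. \tag{9}$$

**Step 4, insert the parameters.** Put
$$R=\sqrt{\frac{LH}{K\lambda}}=\sqrt{LH}\,\max\big\{K^{-1/2},\,r^{1/6}K^{-1/3}N^{-1/6}\big\}.$$
If $H=0$ or $K\lambda\le1$, then $\sqrt{LH}\le R$, and Eq. (3) gives $L\eta T\le\tau\sqrt{LH}$. By Eqs. (2) and (4), every iterate then has gradient norm at most $(\sqrt2+\tau)R$, which bounds both averages.

Otherwise $0<R\le\sqrt{LH}$, and Eq. (3) gives
$$L\eta=\tau\delta R,\qquad \eta TR=\tau H,\qquad \delta\sqrt{rNLH}\le R,$$
where the last relation restates $\lambda^3\le N/(rK)$. Substituting these into Eq. (9), term by term, yields
$$U\le H+3\tau H+7\tau^2H+6\tau\sqrt{HU}. \tag{10}$$
Since $H\le U$ and $9\tau+7\tau^2<1/10$, we conclude that $U\le H+U/10$, that is, $U\le\frac{10}9H$. Taking $n=T$ in Eq. (5) and using $F\ge0$,
$$\frac1T\sum_{t=1}^T\mathbb E\|g_t\|_*\le\frac U{\eta T}=\frac{U}{\tau H}\,R\le\frac{1000}9R. \tag{11}$$
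The epoch-start average equals $\frac1T\sum_t\mathbb E\|\nabla f(V_t)\|_*$. By Eq. (4), it exceeds the left side of Eq. (11) by at most $L\eta N=\tau\lambda R\le R/100$. Both averages are thus at most $112R$.

In either case, the two averages are exactly the expected gradient norms under the two output rules. $\square$

### 4.3 Larger stepsizes and arbitrary orders

The source paper supplements its theorem with two variants, and both follow from the proof above.

**Corollary 1** (Other stepsizes). *For any $\tau>0$ in Eq. (3), both averages are at most $(2/\tau+6+51\tau)R$. In particular, multiplying the stepsize of Theorem 1 by 4 or 100 gives a constant of at most 59. Here and in Theorem 1, any deterministic $\widehat H\ge H$ can be used for $H$ in both the stepsize and the bound.*

*Proof.* The value of $\tau$ is not used until after Eq. (10), and the first case of Step 4 already gives $(\sqrt2+\tau)R$. In the second case, inserting $6\tau\sqrt{HU}\le U/2+18\tau^2H$ into Eq. (10) gives $U\le(2+6\tau+50\tau^2)H$. As before, both averages are at most $UR/(\tau H)+\tau R$.

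For the last claim, replace $H$ by $\widehat H$ and $U$ by $\max\{U,\widehat H\}$. Eq. (9) remains true, because its right side does not decrease and is at least $\widehat H$. The rest of the argument is unchanged. $\square$

Randomness and the rank entered only through Eq. (6). Replacing that estimate gives a counterpart of the guarantee of Huang et al. (2026), with component lower bounds in place of their growth condition.

**Corollary 2** (Arbitrary permutations). *Under Assumptions 1–2, use Eq. (3) with $\tau=1/100$ and with $r$ replaced by $N$, so that $\lambda=K^{-1/3}$. For every sequence of permutations, both averages, taken without expectations, are at most $112\sqrt{LH}\,K^{-1/3}$.*

*Proof.* Fix the permutations. In Step 1, $B_t=\sum_jc_j\nabla f_j(V_t)$ with $c_j\in\{1-i/N,\,-i/N\}$. The triangle inequality, Cauchy–Schwarz and Eq. (2) give
$$\|B_t\|_*^2\le N\sum_j\|\nabla f_j(V_t)\|_*^2\le2N^2LF(V_t).$$
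Hence Eq. (6) holds with $N$ in place of $r$, and Steps 2–4 apply with the same replacement. $\square$

## 5 Conclusion

The reshuffling guarantee for Muon follows from the usual analysis of normalized momentum after one change of variables, which subtracts the cumulative noise from the buffer. The only probabilistic fact about reshuffling that the proof needs is that distinct centered samples have nonpositive expected inner product. Like the original theorem, the result concerns exact polar factors and momentum tuned to the horizon. We have not revisited the source paper's separate results on Newton–Schulz directions or on the exact order of the endpoint noise.
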